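# Principal Oriented Points With and Without Principal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Delicado (1998) states that a principal curve passes through every principal oriented point of a smooth density with finite second moments and unique principal directions. It also gives a formula for the tangent. We show that both assertions are false under those hypotheses, so the theorem has no proof at full strength. The counterexamples are $C^\infty$ densities supported on a planar strip. In one the tangent formula fails, and in the other a principal oriented point is isolated.

We give a short proof of a corrected theorem, in any dimension. It applies at an interior point of the support near which the principal direction is unique and continuous and the conditional moments are smooth, provided that one explicit determinant is nonzero. The proof does not differentiate the principal direction. The original conclusions hold if, in addition, the conditional total variance has a nondegenerate minimum and is stationary under translation of the hyperplane.

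**Key Words:** Conditional total variance; counterexample; fixed points; inverse function theorem; principal curves.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, with density $f$. Hastie and Stuetzle (1989) proposed summarizing its distribution by a curve made of conditional means. Delicado (1998) gave a pointwise version of this idea. Among the hyperplanes through a point $x$, select one on which $X$ has least conditional total variance. Its normal $b^*(x)$ is a *principal direction*, and the conditional mean on it is denoted by $\mu^*(x)$. A fixed point of $\mu^*$ is a *principal oriented point* (POP). A continuous curve of POPs, parameterized by arc length, is a *principal curve of oriented points* (PCOP).

The main result of that paper, its Theorem 2, can be stated as follows.

**Statement D.** *Suppose that $X$ has finite second moments, that $f$ is of class $C^r$ with $r\ge2$, and that each point of the support has exactly one principal direction. Let $x_0$ be a POP and $b_0=b^*(x_0)$. Then there is a $C^1$ PCOP $\alpha$, defined near $0$, with $\alpha(0)=x_0$ and*

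$$\alpha'(0)=\lambda_0K_0,\qquad K_0=D\mu^*(x_0)\,b_0,\qquad \lambda_0=b_0\cdot\alpha'(0).\tag{1}$$

Our objective was a simpler proof of this statement. It cannot be met at full strength, because the statement is false: formula (1) can fail, and there may be no curve at all (Theorem 2). We prove instead that the curve exists and is locally unique under local regularity assumptions and a determinant condition (Theorem 1). The determinant condition cannot be omitted. When the minimum defining $b_0$ is also nondegenerate, we determine exactly when (1) is correct (Corollary 1).

The closest earlier argument is Delicado's own, which uses three lemmas on derivatives and then the implicit function theorem. We keep its coordinates adapted to $(x_0,b_0)$, its reduction to $p-1$ equations, and its idea of finding the tangent by differentiating $\alpha=\mu^*(\alpha)$. We avoid the lemmas by treating the hyperplane as an unknown, as in the classical theory of envelopes.

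The theory was continued in Delicado (2001) and Delicado and Huerta (2003). We have not checked the full texts of these two articles, and all our comments and statement numbers concern the 1998 version. We know of no other proof of Statement D and no earlier counterexample. Existence has also been studied for other notions of principal curve. Kégl, Krzyżak, Linder and Zeger (2000) and Delattre and Fischer (2017) treat curves with a length constraint, and Beinert, Bërdëllima, Gräf and Steidl (2021) describe self-consistent curves by differential equations. None of those results is used here.

Section 2 gives the definitions and the corrected theorem. Section 3 presents the counterexamples, and Section 4 discusses what is left open. The proofs are collected in the Appendix.

## 2 Principal curves through a principal oriented point

### 2.1 Main definitions

For a unit vector $b$, identified with $-b$, let $H(x,b)$ be the hyperplane through $x$ with normal $b$. Following Delicado (1998), we condition on $H(x,b)$ by restricting $f$ to the connected component of $H(x,b)\cap\operatorname{Supp}(X)$ that contains $x$, and normalizing. This is defined when the integral of the restriction is positive and finite. Write $\mu(x,b)$ for the conditional mean and $\phi(x,b)$ for the conditional total variance, which is the trace of the conditional covariance matrix. Then

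$$b^*(x)=\arg\min_b\phi(x,b),\qquad \mu^*(x)=\mu(x,b^*(x)).$$

Let $x_0$ be a POP in the interior of the support. Choose orthonormal coordinates $x=(u,y)\in\mathbb R\times\mathbb R^{p-1}$ in which $x_0=0$ and $b_0=(1,0)$. The hyperplanes near $H(x_0,b_0)$ are

$$H_{t,m}=\{(u,y):u=t+m\cdot y\},\qquad (t,m)\in\mathbb R\times\mathbb R^{p-1}\text{ near }(0,0).$$

Let $\Phi(t,m)$ be the conditional total variance on $H_{t,m}$, and let $M(t,m)$ be the conditional mean of $y$. Both refer to the component that passes near $x_0$. Subscripts $t$ and $m$ denote partial derivatives. Since $x_0$ is a POP, $M(0,0)=0$ and $\Phi_m(0,0)=0$. Set

$$\tau=\Phi_t(0,0),\qquad Q=\Phi_{mm}(0,0),\qquad B=M_m(0,0).$$

The number $\tau$ is the rate of change of the variance when the hyperplane is translated. The square matrix $Q$ is the Hessian of the minimization problem at $x_0$. The square matrix $B$ describes how the mean moves when the hyperplane is tilted.

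### 2.2 Existence of PCOPs

We use three assumptions on the POP $x_0$.

**A1.** The point $x_0$ is interior to the support, and $b^*$ is single-valued and continuous near $x_0$.

**A2.** Near $(0,0)$, $\Phi$ is of class $C^2$ and $M$ is of class $C^1$.

**A3.** $\det(Q-\tau B)\ne0$.

**Theorem 1.** *Under A1, A2 and A3, the POPs in some neighborhood of $x_0$ are exactly the points of an injective $C^1$ PCOP $\alpha$, defined on an open interval, with $\alpha(0)=x_0$. The vector $\alpha'(0)$ is a positive multiple of*

$$\bigl(1,\;M_t+B(Q-\tau B)^{-1}(\tau M_t-\Phi_{mt})\bigr),\tag{2}$$

*where the derivatives are taken at $(0,0)$.*

**Remark 1.** Assumptions A1 and A2 make explicit the regularity that Delicado (1998) takes from his Propositions 2 and 3. They hold, for instance, if principal directions are unique, $f$ is positive and $C^2$, and $f$ and its first two derivatives are $O(\|x\|^{-p-4})$. Indeed, dominated convergence then allows two differentiations of $\int P(y)f(t+m\cdot y,y)\,dy$ for each polynomial $P$ of degree at most two, in any orthonormal coordinates. This gives A2 and the continuity of $\phi$. A unique minimizer of a jointly continuous function over a compact set is continuous in the parameter, which gives A1.

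Under A1, the principal hyperplane of a point $x=(u,y)$ near $x_0$ is $H_{t^*(x),m^*(x)}$, where $m^*$ is continuous, $m^*(x_0)=0$ and $t^*=u-m^*\cdot y$. The next result compares (2) with (1).

**Corollary 1.** *Assume A1 and A2, and let $Q$ be nonsingular. Put $k=M_t-BQ^{-1}\Phi_{mt}$, evaluated at $(0,0)$, and $N=\tau BQ^{-1}$. Then $m^*$ and $\mu^*$ are $C^1$ near $x_0$, and*

$$\frac{\partial m^*}{\partial y}(x_0)=\tau Q^{-1},\qquad D\mu^*(x_0)=\begin{pmatrix}1&0\\ k&N\end{pmatrix},\qquad K_0=(1,k).\tag{3}$$

*Assumption A3 holds if and only if $I-N$ is invertible. In that case*

$$\alpha'(0)=\lambda_0\bigl(1,(I-N)^{-1}k\bigr),$$

*and (1) holds if and only if $Nk=0$. In particular, if $\tau B=0$, all the conclusions of Statement D hold.*

**Remark 2.** Formula (3) locates the error in the original argument. The proof of Lemma 2 in Delicado (1998) takes $b^*$ to be constant along the principal hyperplane of $x$. But the best hyperplane through $x$ need not be best at its other points, and by (3) it is not when $\tau\neq0$. Lemma 3 of that paper then concludes, in our notation, that $N=0$.

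The original argument also needs $Q$ to be nonsingular when it applies the sensitivity theorem to $b^*$. Thus the last sentence of Corollary 1 covers the situation in which these two steps are justified. For normal distributions $\tau=0$, so the error is invisible there.

## 3 Two counterexamples

**Theorem 2.** *There are two $C^\infty$ densities on $\mathbb R^2$ with the following properties. Each has finite moments of all orders, has support $S=\mathbb R\times[-1,1]$, and is positive in the interior of $S$. Every point of $S$ has exactly one principal direction. The origin is a POP that satisfies A1 and A2, with $Q>0$. Moreover:*

*(a) For the first density, the POPs near the origin form a $C^1$ curve whose tangent at the origin is not parallel to $K_0$.*

*(b) For the second density, the origin is an isolated POP, so no nonconstant continuous curve of POPs passes through it.*

To describe the densities, fix an even $C^\infty$ probability density $w$ on $\mathbb R$ that is positive exactly on $(-1,1)$, constant on $[-\frac12,\frac12]$ and nonincreasing on $[0,1]$. Let $Z$ have density $w$, and put $v=EZ^2$. Since $y$ and $y^3$ are linearly independent in $L^2(w)$, they have a linear combination $q$ with

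$$E[Zq(Z)]=1,\qquad E[Z^3q(Z)]=v.$$

For $\kappa\in\{0,1\}$ and small $\varepsilon>0$, define

$$g_\kappa(u,y)=\varepsilon\Bigl\{\bigl(y^2+\kappa q(y)\bigr)\sin u-\sqrt{1+u^2}\Bigr\}.$$

Both densities have the form $f(u,y)\propto w(y)e^{g(u,y)}$.

**Example 1.** For part (a), take $g=g_1$. The conditional mean and variance change slowly along the strip, and this makes both $k$ and $N$ nonzero. □

**Example 2.** For part (b), take $g=g_0+r$, where

$$r(u,y)=(y^2-v)\bigl\{-a\,\delta^2\eta(u/\delta)+\beta\,\delta^3y\,\zeta(u/\delta)\bigr\},$$

$$\eta(s)=\frac{s^2}{1+s^2},\qquad \zeta(s)=\frac{s^3}{(1+s^2)^2}.$$

The positive constants are chosen in the order $\varepsilon,a,\beta,\delta$. The constant $a$ lowers $Q$ to the value $\tau B>0$, so that A3 fails. A large $\beta$ gives the equation for POPs a positive definite quadratic part. A small $\delta$ keeps all principal directions unique. □

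In both examples $g$ is smooth and $g+\varepsilon|u|$ is bounded on $S$. The assertions about smoothness, support and moments follow at once.

**Remark 3.** The parenthetical explanation in Delicado's Theorem 2 does not repeat the arc length requirement of his Definition 4. If that requirement were dropped, the constant curve $\alpha\equiv x_0$ would satisfy the existence claim trivially. In Example 2 it is the only continuous curve of POPs through the origin.

## 4 Discussion

Uniqueness of the principal direction does not guarantee a principal curve through a POP, even when the density is smooth and the minimum is nondegenerate. The matrix that governs the problem is $Q-\tau B$. Its second term couples the change of variance under translation with the change of mean under tilting. Under A1 and A2, its invertibility is sufficient for a locally unique curve. We do not claim that it is necessary for each individual distribution.

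Our counterexamples are supported on a strip, which Statement D allows. We have not determined whether that statement holds for regular densities that are positive on all of $\mathbb R^p$, where principal directions would have to be unique at every point of the space.

## Appendix: Proofs

Besides the inverse and implicit function theorems, we use Brouwer's invariance of domain: *a continuous injective map from an open subset of $\mathbb R^p$ into $\mathbb R^p$ has open image* (Hatcher 2002, Theorem 2B.3).

**Proof of Theorem 1.** The slope $m^*(x)$ minimizes $m\mapsto\Phi(u-m\cdot y,m)$. Hence

$$\Phi_m-\Phi_t\,y=0\quad\text{at }(t,m)=(t^*(x),m^*(x)).\tag{4}$$

The points $x$ and $\mu^*(x)$ both lie on $H_{t^*,m^*}$, so $x$ is a POP if and only if $y=M(t^*,m^*)$. Consider the $C^1$ map

$$\Theta(t,m,y)=\bigl(t,\;y-M(t,m),\;\Phi_m(t,m)-\Phi_t(t,m)\,y\bigr).$$

It fixes $0$, and its derivative there is

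$$(\dot t,\dot m,\dot y)\mapsto\bigl(\dot t,\;\dot y-M_t\dot t-B\dot m,\;\Phi_{mt}\dot t+Q\dot m-\tau\dot y\bigr).\tag{5}$$

A vector in the kernel has $\dot t=0$, $\dot y=B\dot m$ and $(Q-\tau B)\dot m=0$. By A3, $\Theta$ is a $C^1$ diffeomorphism near $0$.

The continuous map $\sigma(x)=(t^*(x),m^*(x),y)$ has the left inverse $\pi(t,m,y)=(t+m\cdot y,y)$. By (4),

$$\Theta(\sigma(x))=(h(x),0),\qquad h(x)=\bigl(t^*,\,y-M(t^*,m^*)\bigr)\in\mathbb R^p.$$

So $h$ is continuous and injective on a small open neighborhood $U$ of $0$. By invariance of domain, $h(U)$ contains $(s,0)$ for all $|s|<s_0$, for some $s_0>0$. The POPs in $\{x\in U:|t^*(x)|<s_0\}$ are therefore exactly the points

$$\gamma(s)=h^{-1}(s,0)=\pi\bigl(\Theta^{-1}(s,0,0)\bigr),\qquad |s|<s_0.$$

The last expression shows that $\gamma$ is $C^1$. Setting the right side of (5) equal to $(1,0,0)$ shows that $\gamma'(0)$ is the nonzero vector (2). Decrease $s_0$ so that $\gamma'$ never vanishes, and reparameterize by arc length. □

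When $Q$ is nonsingular, invariance of domain is unnecessary. For $x$ near $0$, equation (4) with $t=u-m\cdot y$ then has only one small solution $m$, by the implicit function theorem. That solution must be $m^*(x)$, so each $\pi(\Theta^{-1}(s,0,0))$ with $s$ small is a POP.

**Proof of Corollary 1.** Put $t=u-m\cdot y$ in (4). The linearization at the origin is $\Phi_{mt}\dot u+Q\dot m-\tau\dot y=0$. By the implicit function theorem, the continuous solution $m^*$ is $C^1$, with $\partial_um^*=-Q^{-1}\Phi_{mt}$ and $\partial_ym^*=\tau Q^{-1}$ at the origin. There we also have $\partial_ut^*=1$ and $\partial_yt^*=0$. Differentiating

$$\mu^*=\bigl(t^*+m^*\cdot M(t^*,m^*),\;M(t^*,m^*)\bigr)$$

gives (3).

The identity $I-N=(Q-\tau B)Q^{-1}$ gives the claim about A3. Under A3, write $\alpha'(0)=\lambda_0(1,\ell)$, where $\lambda_0>0$. Differentiating $\alpha=\mu^*(\alpha)$ gives $\ell=k+N\ell$. Thus $\ell=(I-N)^{-1}k$, which equals $k$ if and only if $Nk=0$. □

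The proof of Theorem 2 needs some notation and two lemmas. Let $f\propto w(y)e^{g}$, with $g$ smooth and $g+\varepsilon|u|$ bounded on $S$. Since $S$ is convex, no choice of connected component arises. The two edges of $S$ have zero integral and carry no conditional distribution. Every other line meeting $S$ carries one. Put

$$G(t,m,z)=g(t+mz,z)+\varepsilon\sqrt{1+t^2},\qquad I_j(t,m)=E\bigl[Z^je^{G(t,m,Z)}\bigr].$$

On $H_{t,m}$ the second coordinate $Y$ has density $w(z)e^{G}/I_0$. Therefore

$$M=\frac{I_1}{I_0},\qquad V=\frac{I_2}{I_0}-\frac{I_1^2}{I_0^2},\qquad \Phi=(1+m^2)V.\tag{6}$$

These functions are smooth on $\mathbb R^2$. Differentiating (6) with respect to the $I_j$ shows that adding a small function $\rho(z)$ to $G$ changes $M$ and $V$ by

$$E[(Y-M)\rho(Y)]\qquad\text{and}\qquad E\bigl[\{(Y-M)^2-V\}\rho(Y)\bigr],\tag{7}$$

respectively, up to errors $O(\sup_{|z|\le1}|\rho(z)|^2)$.

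For $x=(u,y)\in S$, let $P_x(m)=\Phi(u-my,m)$. Then

$$P_x'=\Phi_m-y\Phi_t,\qquad P_x''=\Phi_{mm}-2y\Phi_{mt}+y^2\Phi_{tt}.\tag{8}$$

**Lemma 1.** *Suppose that:*

*(i) $|g(x)-g(x')|\le\log2$ whenever $x,x'\in S$ and $\|x-x'\|\le10$;*

*(ii) for each $x\in S$, $P_x''>0$ at every critical point of $P_x$ in $[-20,20]$.*

*Then each $P_x$ has exactly one critical point $m^*(x)$ in $[-20,20]$. It determines the unique principal direction of $x$, and it is smooth in $x$.*

**Proof.** Consider a line that is horizontal with $|y|<1$, or has $|m|\ge20$. From any of its points inside $S$, travel a distance $10$ along it, in the direction of the axis $y=0$. Either direction will do if the line is horizontal or the point is on the axis. The coordinate $y$ changes by at most $\frac12$, so $w(y)$ never falls below its initial value. By (i), $f$ stays at least half as large as its initial value.

The conditional density of the arc length coordinate $T$ is therefore at most $\frac15$. Hence $\Pr(|T-ET|>s)\ge1-2s/5$, and

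$$\operatorname{Var}T\ge\int_0^{5/2}2s\,(1-2s/5)\,ds=\frac{25}{12}.$$

Vertical lines have variance less than $1$. So the principal lines through $x$ correspond to the minimizers of $P_x$ on $[-20,20]$, and these lie in the open interval.

If there were two critical points in $[-20,20]$, both would be strict local minima by (ii). There would then be a local maximum between them, contrary to (ii). Smoothness follows from the implicit function theorem. □

**Lemma 2.** *Let $g=g_\kappa$, with $\varepsilon$ small enough. Then condition (i) of Lemma 1 holds with the bound $\frac12\log2$, and $P_x''\ge v$ on $[-20,20]$ for all $x\in S$. At $(t,m)=(0,0)$,*

$$M=\Phi_m=0,\qquad M_t=\kappa\varepsilon,\qquad B=\varepsilon EZ^4,\qquad \tau=\varepsilon\operatorname{Var}(Z^2),$$

$$Q=2v+O(\varepsilon),\qquad \Phi_{mt}=O(\varepsilon).$$

**Proof.** The gradient of $g_\kappa$ is $O(\varepsilon)$ uniformly on $S$, which gives the first claim. The function $G$ and its first two derivatives in $(t,m)$ are $O(\varepsilon)$, uniformly for $t\in\mathbb R$, $|m|\le20$ and $|z|\le1$. By (6), the same is true of $\Phi-v(1+m^2)$ and its first two derivatives. This gives the estimates of $Q$ and $\Phi_{mt}$, and (8) gives $P_x''=2v+O(\varepsilon)$.

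At $(0,0)$ we have $G=0$, $G_t=\varepsilon(z^2+\kappa q(z))$ and $G_m=zG_t$. So $M=0$ and $V=v$, and (7) gives

$$M_t=E[ZG_t],\quad B=E[Z^2G_t],\quad \tau=E[(Z^2-v)G_t],\quad \Phi_m=E[(Z^3-vZ)G_t].$$

The stated values follow from the symmetry of $Z$ and the definition of the odd polynomial $q$. □

**Proof of Theorem 2(a).** Take $g=g_1$. By Lemmas 1 and 2, principal directions are unique and smooth on $S$. Since $\Phi_m(0,0)=M(0,0)=0$, the origin is a POP with $b_0=(1,0)$. It satisfies A1 and A2. For small $\varepsilon$, Lemma 2 gives

$$Q>0,\qquad k=\varepsilon+O(\varepsilon^2)\ne0,\qquad 0<N=\tau B/Q<1.$$

By Theorem 1 and Corollary 1, the nearby POPs form a curve with tangent direction $(1,k/(1-N))$. This is not parallel to $K_0=(1,k)$. □

**Proof of Theorem 2(b).** A superscript $0$ marks quantities computed from $g_0$, and unmarked functions refer to $g_0+r$. Fix $\varepsilon$ so that Lemma 2 applies and $Q^0>\tau B>0$, where $\tau$ and $B$ have the values given in that lemma. Define the positive constants

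$$c_1=E[Z^2(Z^2-v)^2],\qquad c_2=E[Z^4(Z^2-v)^2],\qquad a=\frac{Q^0-\tau B}{2c_1}.$$

*Step 1: the choice of $\beta$.* Let $F=\Phi_m-M\Phi_t$ and $R=\|(t,m)\|$. We choose $\beta$ so that $(0,0)$ is an isolated zero of $F$ for every $\delta>0$. In this step the remainders may depend on $\beta$ and $\delta$. They are Taylor remainders of smooth functions, so they may be differentiated. We have

$$r(t+mz,z)=(z^2-v)\bigl\{-a(t+mz)^2+\beta z(t+mz)^3\bigr\}+O(R^4).$$

In particular, the Taylor polynomials of degree three of $\Phi$ and $M$ do not depend on $\delta$. By (7),

$$M-M^0=O(R^2),\qquad \Phi-\Phi^0=-aE\bigl[(Z^2-v)^2(t+mZ)^2\bigr]+O(R^3).$$

So $M$ and $\Phi_m$ still vanish at $(0,0)$, the values of $\tau$ and $B$ are unchanged, and

$$Q=Q^0-2ac_1=\tau B>0,\qquad F_m(0,0)=Q-\tau B=0.$$

If $\beta=0$, the density is even in $y$. Then $\Phi$ is even in $m$, while $M$ and $F$ are odd in $m$. In this case $F=c_0tm+O(R^3)$, for a constant $c_0$ independent of $\delta$.

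By (7), restoring the term in $\beta$ changes $M$ by $O(R^3)$ and changes $\Phi$ by

$$\beta E\bigl[Z(Z^2-v)^2(t+mZ)^3\bigr]+O(R^4)=\beta(3c_1t^2m+c_2m^3)+O(R^4).$$

Since $M=O(R)$, the product $M\Phi_t$ changes by $O(R^3)$. Hence

$$F(t,m)=c_0tm+3\beta(c_1t^2+c_2m^2)+O(R^3).\tag{9}$$

Fix $\beta>0$ with $36\beta^2c_1c_2>c_0^2$. The quadratic form in (9) is then positive definite. For every $\delta>0$, it follows that $F>0$ on a punctured neighborhood of $(0,0)$.

*Step 2: uniform estimates as $\delta\to0$.* Now $\varepsilon,a,\beta$ are fixed, and all bounds are uniform in $x=(u,y)\in S$, $|m|\le20$ and $|z|\le1$. The functions $\eta,\zeta$ and their first two derivatives are bounded. Also

$$\eta''(s)=\frac{2-6s^2}{(1+s^2)^3}\le2,\qquad \eta''(s)\to0\ \text{ as }|s|\to\infty.$$

Since $r=O(\delta^2)$ on $S$, condition (i) of Lemma 1 holds for small $\delta$.

Put $t=u-my$ and $\rho=r(t+mz,z)$. Let primes on $\rho$ and $I_j$ denote derivatives in $m$ with $x$ fixed. Since $t+mz=u+m(z-y)$,

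$$\rho=O(\delta^2),\qquad \rho'=O(\delta),\qquad \rho''=-a(z-y)^2(z^2-v)\,\eta''\Bigl(\frac{t+mz}{\delta}\Bigr)+O(\delta).$$

As $I_j=E[Z^je^{G^0+\rho}]$, we obtain

$$I_j=I_j^0+O(\delta^2),\qquad I_j'=(I_j^0)'+O(\delta),\qquad I_j''=(I_j^0)''+E[Z^je^{G^0}\rho'']+O(\delta).$$

All these quantities are bounded, and $I_0^0$ is bounded away from zero. The chain rule in (6) therefore gives $P_x'=(P_x^0)'+O(\delta)$ and

$$P_x''=(P_x^0)''-aE\Bigl[L(t,m,Z)\,(Z-y)^2(Z^2-v)\,\eta''\Bigl(\frac{t+mZ}{\delta}\Bigr)\Bigr]+O(\delta),\tag{10}$$

where, as in (7),

$$L(t,m,z)=(1+m^2)\bigl\{(z-M^0)^2-V^0\bigr\}\,e^{G^0}/I_0^0.$$

The function $L$ is bounded, continuous and independent of $\delta$, and $L(0,0,z)=z^2-v$.

*Step 3: the choice of $\delta$.* We claim that condition (ii) of Lemma 1 holds for all small $\delta$. Otherwise there are $\delta_n\to0$, $x_n=(u_n,y_n)\in S$ and $m_n\in[-20,20]$ such that, for $\delta=\delta_n$,

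$$P_{x_n}'(m_n)=0,\qquad P_{x_n}''(m_n)\le0.$$

Put $t_n=u_n-m_ny_n$. Passing to a subsequence, assume that $y_n\to\bar y$, $m_n\to\bar m$ and $t_n\to\bar t\in[-\infty,\infty]$.

Suppose first that $(\bar t,\bar m)\ne(0,0)$. Then $|t_n+m_nz|/\delta_n\to\infty$ for all but at most one $z\in[-1,1]$. The expectation in (10) tends to zero by bounded convergence. Lemma 2 gives $\liminf P_{x_n}''(m_n)\ge v>0$, a contradiction.

Suppose now that $(\bar t,\bar m)=(0,0)$. By (8) and Step 2, $0=P_{x_n}'(m_n)\to-\bar y\tau$, so $\bar y=0$. Hence $(P_{x_n}^0)''(m_n)\to Q^0$. The factor multiplying $\eta''$ inside the expectation in (10) converges uniformly to $Z^2(Z^2-v)^2$, which is nonnegative. Since $\eta''$ is bounded and at most $2$,

$$\liminf P_{x_n}''(m_n)\ge Q^0-2ac_1=\tau B>0.$$

This is again a contradiction, and the claim follows.

*Step 4: conclusion.* Fix $\delta$ so that Lemma 1 applies. Principal directions are then unique and smooth on $S$. By Step 1, the origin is a POP with $m^*(0)=0$ and $Q>0$, and it satisfies A1 and A2.

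Let $x=(u,y)$ be a POP close to the origin. Then $(t^*(x),m^*(x))$ is close to $(0,0)$. Substituting $y=M(t^*,m^*)$ in (4) gives $F(t^*,m^*)=0$. By Step 1, $t^*=m^*=0$. Therefore $y=M(0,0)=0$ and $u=t^*+m^*y=0$, so the origin is an isolated POP. □
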